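\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\negl}{\mathsf{neg}}

\title{An Optimal Algorithm for Stochastic Tracking under Curvature Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely one can follow the minimizer of a changing quadratic using one stochastic gradient per step. This task is the lower level of single-loop bilevel methods. Gong, Hao and Liu solve it with stochastic Nesterov accelerated gradient (SNAG) when the Hessian is a fixed multiple of the identity. We ask what happens when the Hessian drifts as well. Suppose that its spectrum lies in $[\mu,\kappa\mu]$, that it moves by $r\mu$ per step in operator norm, that the minimizer moves by $\Delta$ per step, and that the noise level is $\sigma$. We prove that the dimension-free minimax tracking error is, up to absolute constants,
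\[
\min\Big\{\kappa,\ \sqrt{\kappa}+\kappa^{5/7}r^{3/7}+\kappa^{2/3}r^{2/3}\Big\}\,\Delta+\big(\Delta\sigma^2/\mu^2\big)^{1/3}.
\]
The lower bound holds for all randomized algorithms. The upper bound is attained by a new method, TrailNAG, which corrects Nesterov's update by the change of the objective at a point trailing the iterate. SNAG with any constant parameters is polynomially suboptimal throughout $\kappa^{-1/2}\ll r\ll\kappa^{1/2}$.
\end{abstract}

\section{Introduction}

Bilevel optimization minimizes $f(x,y^*(x))$, where $y^*(x)=\arg\min_y g(x,y)$. In a single-loop method the upper-level variable $x_t$ moves at every iteration. The lower level must then follow the minimizer of $\phi_t=g(x_t,\cdot)$, seeing each $\phi_t$ only once. Option~I of the AccBO algorithm of Gong, Hao and Liu~\cite{gong} does this with SNAG:
\begin{equation}\label{eq:snag}
z_t=w_t+\gamma(w_t-w_{t-1}),\qquad w_{t+1}=z_t-\alpha\big(\nabla\phi_t(z_t)+\varepsilon_t\big),\qquad w_{-1}=w_0 .
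\end{equation}
Its analysis rests on a tracking bound for SNAG under distributional drift~\cite[Lemma 4.3]{gong}, proved for $\phi_t(w)=\frac{\mu}{2}\|w-w_t^*\|^2$.

An upper-level step generally moves the Hessian as well as the minimizer. In data hypercleaning with a squared loss, for example, the upper-level variable reweights the terms of the Hessian itself. AccBO takes normalized steps of length $\eta$ and assumes that $\nabla^2_{yy}g$ is $l_{g,2}$-Lipschitz, so this second drift has a known speed $\rho=l_{g,2}\eta$. This suggests the following question.

\medskip
\noindent\textbf{How fast can the curvature drift before accelerated tracking becomes impossible, and is Nesterov's method the best tracker until then?}
\medskip

We answer both parts for quadratics. Let the Hessians have spectrum in $[\mu,L]$, and put $\kappa=L/\mu$ and $r=\rho/\mu$. The answer is governed by the \emph{lag}
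\begin{equation}\label{eq:lag}
\Lambda=\min\Big\{\kappa,\ \max\big\{\sqrt\kappa,\ \kappa^{5/7}r^{3/7},\ \kappa^{2/3}r^{2/3}\big\}\Big\},
\end{equation}
which has four regimes:
\begin{center}
\begin{tabular}{lcccc}
\toprule
curvature drift $r$ & $[0,\kappa^{-1/2}]$ & $[\kappa^{-1/2},\kappa^{1/5}]$ & $[\kappa^{1/5},\kappa^{1/2}]$ & $[\kappa^{1/2},\infty)$\\
\midrule
lag $\Lambda$ & $\sqrt\kappa$ & $\kappa^{5/7}r^{3/7}$ & $\kappa^{2/3}r^{2/3}$ & $\kappa$\\
\bottomrule
\end{tabular}
\end{center}
We make three contributions.
\begin{itemize}
\item We design TrailNAG, which uses one stochastic gradient per step and stores $O(1)$ vectors. With minimizer drift $\Delta$ and noise level $\sigma$, its tracking error is $O(\Lambda\Delta+(\Delta\sigma^2/\mu^2)^{1/3})$.
\item We prove a matching lower bound for all randomized algorithms and all parameter values. Thus full acceleration is possible exactly when $r=O(\kappa^{-1/2})$, and SGD is order-optimal once $r=\Omega(\kappa^{1/2})$.
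\item We show that every constant tuning of SNAG has error $\Omega(\min\{\kappa,\kappa^{3/4}r^{1/2}\}\Delta)$ beyond the first regime, already in two dimensions. At $r=\kappa^{1/5}$ this is $\kappa^{17/20}\Delta$, against the optimal $\kappa^{4/5}\Delta$.
\end{itemize}

\section{Related Work}

\textbf{Tracking under Distributional Drift.} Cutler, Drusvyatskiy and Harchaoui~\cite{cutler} show that SGD attains error $O(\kappa\Delta+(\Delta\sigma^2/\mu^2)^{1/3})$, however the curvature changes. Madden, Becker and Dall'Anese~\cite{madden} prove an $\Omega(\sqrt\kappa\Delta)$ lower bound for linear-span methods. They attain it by repeatedly querying a stale objective, which our model does not allow. Sahu, Hogan and Wells~\cite{sahu} show that momentum can worsen tracking. None of these bounds depends on the speed of the curvature.

\textbf{Acceleration with Varying Hessians.} The closest work is by Dvinskikh et al.~\cite{wave}. They study consensus with gossip matrices that drift in operator norm, which corresponds to $\Delta=\sigma=0$. Their restarted Chebyshev method has time constant $O(\sqrt\kappa+\min\{\kappa r,\kappa\})$. So they already obtain full acceleration for $r=O(\kappa^{-1/2})$, but their bound gives no acceleration for $r\ge1$. Our time constant $O(\Lambda)$ is polynomially smaller for $\kappa^{-1/2}\ll r\ll\kappa^{1/2}$, and it allows a moving target. Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{pv} analyze the sensitivity of Chebyshev methods to Hessian perturbations. That changing curvature can make momentum diverge is known~\cite{madden,banman}. To our knowledge, no matching bounds were known under joint drift of the minimizer and the Hessian.

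\textbf{Techniques.} Our correction is related to the gradient differences of recursive momentum~\cite{storm} and of prediction--correction methods~\cite{simonetto}. What is new is the point at which the difference is taken and the resulting cancellation. Chebyshev preconditioning is standard~\cite{scaman}, and we control its errors by variation of constants as in~\cite{wave}. Our hard instance modifies the moving Nesterov chain of~\cite{madden}. Its extension to randomized algorithms is in the spirit of the block Krylov reduction of~\cite{chewi}.

\section{Problem Setup and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $O(\cdot)$ hides only such constants.

\begin{assumption}[Drifting quadratics]\label{ass:drift}
For $t\ge0$, $\phi_t(w)=\frac12\ip{w-w_t^*}{H_t(w-w_t^*)}$ on $\R^d$, where $H_t$ is symmetric and, for some $\Delta>0$ and $\rho\ge0$,
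\[
\mu I\preceq H_t\preceq LI,\qquad \|w_{t+1}^*-w_t^*\|\le\Delta,\qquad\|H_{t+1}-H_t\|\le\rho .
\]
\end{assumption}

\begin{assumption}[Oracle]\label{ass:oracle}
At step $t$ the algorithm announces an estimate $w_t$. It then chooses one point $y$ and receives $\mathsf g_t(y)=\nabla\phi_t(y)+\varepsilon_t$. Given the past and $y$, the noise has mean zero and $\E\exp(\|\varepsilon_t\|^2/\sigma^2)\le e$. The case $\sigma=0$ means exact gradients.
\end{assumption}

\textbf{Remark:} Up to a constant factor in $\sigma$, this is the noise condition of~\cite{gong,cutler}. Algorithms know $\mu,L,\rho,\Delta,\sigma$. After dividing all objectives by $L$, \emph{we take $L=1$ from now on}, so that $\mu=1/\kappa$ and $\rho=r/\kappa$.

\section{Algorithm and Analysis}

\subsection{Main Challenges and Algorithm Design}

\textbf{Main Challenges.} Momentum $\gamma=1-1/K$ speeds up gradient descent by a factor of order $K$, for $K\le\sqrt\kappa$. The usual potential contains $K^2\ip{e}{He}$, where $e$ is the current error. A change $D$ of the Hessian adds $K^2\ip{e}{De}$, while one step is only guaranteed to remove about $K\mu\|e\|^2$. This argument therefore fails once $Kr\gg1$. One can try to measure $De$ and compensate for it, but a change in the gradient may come from the Hessian, from the minimizer or from noise. The compensation amplifies the last two.

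\textbf{Algorithm Design.} Let $p$ be $K-1$ times the last displacement. An extra term $d$ in the gradient changes our potential by about $-K\ip{e+2p}{d}$. Since $D$ is symmetric,
\begin{equation}\label{eq:key}
\ip{e}{De}-\ip{e+2p}{D(e-2p)}=4\ip{p}{Dp}.
\end{equation}
So the choice $d\approx KD(e-2p)$ replaces the harmful term by one that involves only the velocity, which friction absorbs. The vector $D(e-2p)$ is the change of the gradient at a \emph{trailing point} $q$, located $2p$ behind the iterate. Algorithm~\ref{alg:main} implements this with two oracle calls per round. On a fixed quadratic the added terms cancel after the first round, leaving Nesterov's method.

To limit the amplification, only part of the speedup comes from momentum. The rest comes from Algorithm~\ref{alg:filter}, a Chebyshev preconditioner of degree $m$. Its scaled queries $\tau\mathsf g_t(y+s/\tau)\approx H_ts$ act as Hessian-vector products, which barely depend on the minimizer.

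\begin{algorithm}[t]
\caption{\textsc{Filter}$(y)$ \hfill (uses the next $2m-1$ time steps)}\label{alg:filter}
\begin{algorithmic}[1]
\STATE Let $\bar g$ be the average of $\mathsf g_t(y)$ over $m$ steps. Set $s_0=0$, $s_1=\bar g$, $\tau=\rho\mu$
\FOR{$j=1,\dots,m-1$ (one step each)}
\STATE $s_{j+1}=2s_j-s_{j-1}+2\bar g-2\tau\,\mathsf g_t(y+s_j/\tau)$
\ENDFOR
\STATE \textbf{return} $\frac1{2m}\sum_{j=1}^m s_j$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Trailing-point Nesterov method (TrailNAG)}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w_0$, $K\ge2$, and oracles $\gO_0,\gO_1,\dots$ (successive calls of \textsc{Filter})
\STATE Set $\gamma=1-1/K$, $\lambda=K-1/2$, $y_{-1}=y_0=q_{-1}=w_0$, $G_{-1}=0$
\FOR{$k=0,1,\dots$ (announce $w_t=y_k$ throughout round $k$)}
\STATE $z_k=y_k+\gamma(y_k-y_{k-1})$,\quad $q_k=y_k-2(K-1)(y_k-y_{k-1})$
\STATE $F_k=\gO_{2k}\big(z_k-\lambda(q_k-q_{k-1})\big)$,\quad $G_k=\gO_{2k+1}(q_k)$
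\STATE $\hat g_k=F_k+\lambda(G_k-G_{k-1})$,\quad $y_{k+1}=z_k-\hat g_k/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is tuned by a target lag $n\ge\Lambda$. If $\rho<\mu^{3/2}$, first raise $\rho$ to $\mu^{3/2}$, which leaves $\Lambda$ unchanged. With a small absolute constant $\theta_1\le1/8$, set
\begin{equation}\label{eq:param}
J=\theta_1\kappa/n,\qquad m=\big\lceil(J^5\mu)^{1/3}\big\rceil,\qquad K=J/m .
\end{equation}
If $J<4$, no acceleration is needed, and TrailNAG is defined to be SGD with step size $J/4$.

\subsection{Main Results}

Let $n_*=\Lambda+(\sigma/(\mu\Delta))^{2/3}$, so that $n_*\Delta=\Lambda\Delta+(\Delta\sigma^2/\mu^2)^{1/3}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:drift} and~\ref{ass:oracle}, TrailNAG with $n\ge\Lambda$ satisfies, on every sample path and for all $t$,
\begin{equation}\label{eq:path}
\|w_t-w_t^*\|\le C\kappa e^{-ct/n}\|w_0-w_0^*\|+Cn\Delta+\Big\|\sum_{s<t}M_{t,s}\varepsilon_s\Big\| ,
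\end{equation}
where the matrices $M_{t,s}$ depend only on the Hessians and $\|M_{t,s}\|\le\frac{C}{\mu n}e^{-c(t-s)/n}$. If $\{\phi_t\}$ is fixed in advance and $n=n_*$, then for each $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|w_t-w_t^*\|\le C\kappa e^{-ct/n_*}\|w_0-w_0^*\|+C\Lambda\Delta+C\big(\Delta\sigma^2/\mu^2\big)^{1/3}\sqrt{\ln(e/\delta)} .
\]
\end{theorem}

\textbf{Remark:} Because \eqref{eq:path} is pathwise, it also holds when $\phi_t$ reacts to earlier iterates, as in bilevel optimization. Suppose $g(x,\cdot)$ is quadratic with an $l_{g,2}$-Lipschitz Hessian, $y^*$ is $l_*$-Lipschitz, and $\|x_{t+1}-x_t\|\le\eta$. Take $r=l_{g,2}\eta/\mu$ and $n=\Lambda$. Since $\sum_s\|M_{t,s}\|\le C/\mu$, the lower-level error after the transient is $O(\Lambda l_*\eta+\max_{s<t}\|\varepsilon_s\|/\mu)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\kappa\ge1$, $\rho,\sigma\ge0$, $\Delta>0$ and an integer $T\ge n_*$. For every randomized algorithm there are a dimension $d$, a sequence $\{\phi_t\}$ fixed in advance with $w_0^*=0$, and an oracle, satisfying Assumptions~\ref{ass:drift} and~\ref{ass:oracle}, such that
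\[
\E\|w_T-w_T^*\|\ge c\Big(\Lambda\Delta+\big(\Delta\sigma^2/\mu^2\big)^{1/3}\Big).
\]
This remains true if each query $y$ also returns the exact product $H_ty$.
\end{theorem}

\begin{theorem}[SNAG is suboptimal]\label{thm:snag}
Let $\kappa\ge200$ and $\sigma=0$.
\begin{enumerate}
\item[(i)] If $r\ge200\kappa^{-1/2}$, then for all $\alpha>0$ and $\gamma\in[0,1)$ there is an instance with $d\le2$ on which \eqref{eq:snag} has $\limsup_t\|w_t-w_t^*\|\ge\frac1{128}\min\{\kappa,\kappa^{3/4}r^{1/2}\}\Delta$.
\item[(ii)] Let $\alpha\le1/25$ and $\gamma=\frac{1-\sqrt{\mu\alpha}}{1+\sqrt{\mu\alpha}}$, as in~\cite[Lemma 4.3]{gong}. If $r\ge320\sqrt{\mu\alpha}$, then \eqref{eq:snag} is unbounded on an instance with $d=2$ and a fixed minimizer.
\end{enumerate}
\end{theorem}

\textbf{Remark:} Part (ii) is consistent with the lemma of~\cite{gong}, where $\rho=0$. It shows that any extension of that lemma to general quadratics must restrict the curvature drift.

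\subsection{Proof Sketch}

We state the main lemmas here. Complete proofs are in the appendix.

\subsubsection{The Trailing-Point Method under Curvature Drift}\label{sec:upper}

Call $\{\gO_i\}$ a \emph{$(\mu,\rho,\Delta)$-oracle with errors $\epsilon_i$} if $\gO_i(y)=(I+E_i)H_i(y-c_i)+\epsilon_i$, where the $H_i$ are symmetric and
\[
\mu I\preceq H_i\preceq I,\qquad \|H_{i+1}-H_i\|\le\rho,\qquad\|E_i\|\le\rho,\qquad\|c_{i+1}-c_i\|\le\Delta .
\]
For Algorithm~\ref{alg:main} with such an oracle and $k\ge1$, put $e_k=y_k-c_{2k}$, $v_k=y_k-y_{k-1}$, $p_k=(K-1)v_k$, $u_k=q_k-q_{k-1}$, and
\[
\Theta_k^2=\|e_k+p_k\|^2+K^2\|v_k\|^2+K\lambda\ip{e_k}{H_{2k-2}e_k}+\|u_k\|^2 .
\]
Note that $\|p_k\|\le\Theta_k$ and $\|e_k\|\le2\Theta_k$.

\begin{lemma}[Stability]\label{lem:stab}
There is an absolute constant $\theta\in(0,1)$ with the following property. Suppose all errors $\epsilon_i$ vanish, $K\ge2$, $K^2\mu\le1$, $K^3\rho\le\theta$ and $K^3\rho^2\le\theta^2\mu$. Then for $k\ge l\ge1$ and any values of $y_l,y_{l-1},y_{l-2}$,
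\[
\Theta_k\le Ce^{-cK\mu(k-l)}\Theta_l+C\Big(\frac1{K\mu}+\frac{K^{3/2}}{\sqrt\mu}\Big)\Delta .
\]
\end{lemma}

\textbf{Remark:} Take $r=1$ and $K\asymp\kappa^{1/3}$. With a fixed minimizer, the lemma gives linear convergence with time constant $O(\kappa^{2/3})$. Yet the tracking error is $\Omega(\kappa^{5/7}\Delta)$ by Theorem~\ref{thm:lower}. So the optimal tracking error is \emph{not} the optimal time constant times the drift, and it cannot be read off from fixed-minimizer rates.

\begin{lemma}[Response to errors]\label{lem:noise}
Suppose $K\ge2$, $K^5\mu\le1$ and $K^3\rho^2\le\theta^2\mu$. Then the parameter conditions of Lemma~\ref{lem:stab} hold, and the errors change $y_k$ by $\sum_{i<2k}\Psi_{k,i}\epsilon_i$. The matrices $\Psi_{k,i}$ depend only on $\{H_i,E_i\}$, and $\|\Psi_{k,i}\|\le CKe^{-cK\mu(2k-i)}$.
\end{lemma}

\textbf{Remark:} The factor $K$ is the effective step size of uncorrected momentum. Hence multiplying $G_k-G_{k-1}$ by $\lambda$ costs only a constant factor in the noise.

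\begin{lemma}[Filter]\label{lem:filter}
Suppose Assumption~\ref{ass:drift} holds, $m^2\mu\le1$ and $0<8m^3\rho\le1$. Then successive calls of \textsc{Filter} form a $(\hat\mu,\hat\rho,\hat\Delta)$-oracle with
\[
\hat\mu=m^2\mu/16,\qquad\hat\rho=160m^3\rho,\qquad\hat\Delta=2m\Delta .
\]
The center $c_i$ is the mean of $w_t^*$ over the first $m$ steps of call $i$. The error is $\epsilon_i=b_i+\sum_tN_t\varepsilon_t$, summed over the steps of the call, with $\|b_i\|\le6m^4\rho\Delta$ and $\|N_t\|\le2m$. All matrices involved depend only on the Hessians.
\end{lemma}

\subsubsection{A Moving Chain with Slowly Varying Curvature}\label{sec:lower}

On $\ell^2(\Z)$, let $(Sw)_s=w_{s-1}$, and let $\gE_t$ be the space of sequences supported on $s\le t$.

\begin{lemma}[Hard operator]\label{lem:hard}
For every integer $K\ge1$ and real $n\ge2K$ there are a self-adjoint operator $H$ and a vector $u$ supported on $s\ge1$ such that
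\begin{enumerate}
\item[(a)] $H\gE_0\subseteq\gE_1$ and $Hu\in\gE_1$;
\item[(b)] $\sqrt{n/8}\le\|u\|\le2\sqrt n$ and $\sum_{s\ge1}(u_{s+1}-u_s)^2\le4/n$;
\item[(c)] $(900Kn)^{-1}I\preceq H\preceq5I$;
\item[(d)] $\|SHS^{-1}-H\|\le48\min\{K^{-2}n^{-1/2},\,K^{-8/3}n^{-1/3}\}$.
\end{enumerate}
\end{lemma}

\textbf{Remark:} The operator is a path Laplacian plus $K^{-2}I$, minus a rank-one term that softens the undiscovered part of the minimizer. Only this term changes under the shift. Smoothing its edge reduces the curvature drift but forces the minimizer to move more. This trade-off produces the exponents $5/7$ and $3/7$.

\begin{lemma}[Randomized algorithms]\label{lem:rand}
Let operators $H_t$ and minimizers $c_t$ on $\ell^2(\Z)$ obey the bounds of Assumption~\ref{ass:drift}, with $c_0=0$, $H_t\gE_t\subseteq\gE_{t+1}$ and $H_tc_t\in\gE_{t+1}$. For every $T$ and every randomized algorithm that receives $\nabla\phi_t(y)$ and $H_ty$ exactly, some finite-dimensional instance with the same bounds and $w_0^*=0$ has $\E\|w_T-w_T^*\|\ge\frac12\operatorname{dist}(c_T,\gE_T)$.
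\end{lemma}

\section{Conclusion}

We determined the minimax error for tracking a quadratic whose minimizer and Hessian both drift. Acceleration degrades through two intermediate power laws between $r=\kappa^{-1/2}$ and $r=\kappa^{1/2}$. In that range TrailNAG is optimal and SNAG is not.

\textbf{Limitations.} The upper bound is for quadratics, its constants are not optimized, and its optimal noise term requires objectives fixed in advance. \textsc{Filter} queries distant points, so it relies on the noise bound being uniform in the query. The lower bound concerns access to the current objective only, in a dimension that grows with $T$. It is not a lower bound on the oracle complexity of bilevel optimization, where a method may hold $x$ fixed.

\appendix

\section{Technical Lemmas}

Symbols introduced inside a proof are local to it. Let $T_j,U_j$ be the Chebyshev polynomials of the first and second kind. Suppose $X$ is symmetric with $\|X\|\le1$, and let $s_0=0$, $s_1=f_0$ and $s_{j+1}=2Xs_j-s_{j-1}+f_j$. Then, by induction,
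\begin{equation}\label{eq:voc}
s_j=\sum_{l<j}U_{j-1-l}(X)f_l,\qquad\text{where }\|U_{j-1-l}(X)\|\le j .
\end{equation}

\begin{lemma}\label{lem:poly}
Let $P(\nu)=\frac1{2m}\sum_{j=1}^m(1-T_j(1-\nu))$. For $\nu\in[0,1]$ and $j\le m$,
\[
\tfrac1{16}\min\{1,m^2\nu\}\le P(\nu)\le1,\qquad0\le1-T_j(1-\nu)\le32P(\nu).
\]
For $0\preceq H,H'\preceq I$ we have $\|P(H')-P(H)\|\le m^2\|H'-H\|$.
\end{lemma}

\begin{proof}
Write $1-\nu=\cos\omega$ with $\omega\in[0,\pi/2]$, so that $T_j(1-\nu)=\cos j\omega$ and $\omega^2\ge2\nu$. If $m\omega\le\pi$, then $1-\cos j\omega\ge2j^2\omega^2/\pi^2$, so $2P\ge4m^2\nu/(3\pi^2)\ge m^2\nu/8$. Otherwise $\sum_{j=1}^m\cos j\omega\le1/(2\sin(\omega/2))\le\pi/(2\omega)\le m/2$, so $2P\ge1/2$. The upper bounds follow from $1-\cos j\omega\le\min\{2,j^2\nu\}$.

Put $X=I-H$ and $X'=I-H'$. The matrices $T_j(X')-T_j(X)$ obey the recursion of \eqref{eq:voc} with $f_0=X'-X$ and $f_j=2(X'-X)T_j(X')$. So their norms are at most $2m^2\|H'-H\|$, which gives the last claim.
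\end{proof}

\begin{lemma}[\cite{jn}]\label{lem:conc}
Let $X_s$ be martingale differences in a Euclidean space, with $\E[\exp(\|X_s\|^2/\sigma_s^2)\mid\text{past}]\le e$ for deterministic $\sigma_s$. Then $\|\sum_{s<t}X_s\|\le C\big(\ln(e/\delta)\sum_{s<t}\sigma_s^2\big)^{1/2}$ with probability at least $1-\delta$.
\end{lemma}

\section{Proofs of Results in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:stab}}

Fix a round $k\ge l$, drop its index, and mark round $k+1$ by a superscript $+$. Put
\begin{gather*}
H=H_{2k},\quad D=H-H_{2k-2},\quad a=c_{2k}-c_{2k-2},\quad Q(x)=\ip x{Hx},\quad A=K\lambda,\\
\bar z=z_k-c_{2k}=e+p/K,\quad g=H\bar z,\quad s=e+2p,\quad\xi_k=G_k-H_{2k}(q_k-c_{2k}).
\end{gather*}
Then $\|D\|\le2\rho$, $\|a\|\le2\Delta$, $\frac34K^2\le A\le K^2$, and $\|\xi_j\|\le2\rho\|q_j-c_{2j}\|+2\Delta$ for all $j$. Also $q_k-c_{2k}=e-2p$ and $q_{k-1}-c_{2k-2}=e-2p-u+a$. Substituting into Algorithm~\ref{alg:main} gives
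\begin{equation}\label{eq:d}
d:=\hat g-g=\lambda\big[D(e-2p-u+a)-Ha+\xi_k-\xi_{k-1}\big]+\iota,
\end{equation}
where $\iota=E_{2k}(g-\lambda Hu)$ has norm at most $\rho(\|g\|+K\|u\|)$.

\paragraph{Sizes.} Define
\[
Z^2=K\|v\|^2+KQ(\bar z)+K^2\|g\|^2+Q(p),\quad N^2=Z^2+\|u\|^2,\quad B=\big(K^2+(K\mu)^{-1/2}\big)\Delta .
\]
Since $K^2\mu\le1$, each of $\|\bar z\|,\|p\|,\|u\|$ is at most $N/\sqrt{K\mu}$. Hence $\|e\|$ and $\|s\|$ are $O(N/\sqrt{K\mu})$. Since $K^2\rho\le\theta\sqrt{K\mu}$, we obtain
\begin{equation}\label{eq:size}
K^2\rho(\|e\|+\|p\|+\|u\|)=O(\theta N),\qquad K^2(\|\xi_k\|+\|\xi_{k-1}\|)+K\|d\|=O(\theta N+B).
\end{equation}
Write $\negl$ for any quantity that is $O(\theta N^2+NB+B^2)$, with a constant independent of $\theta$.

\paragraph{One round.} Let $V=\Theta^2-\|u\|^2$. The update reads
\[
e^+=\bar z-\tfrac12\hat g-a^+,\qquad e^++p^+=e+p-\tfrac K2\hat g-a^+,\qquad Kv^+=p-\tfrac K2\hat g .
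\]
Expand the squares with $\hat g=g+d$. Using \eqref{eq:size}, $K\|g\|\le N$ and $\|H(\bar z-g/2)\|\le\|g\|$, we get
\begin{align*}
\|e^++p^+\|^2+K^2\|v^+\|^2&=\|e+p\|^2+\|p\|^2-K\ip sg+\tfrac{K^2}2\|g\|^2-K\ip sd+\negl,\\
AQ(e^+)&=AQ(\bar z-g/2)+\negl\le AQ(\bar z)-\tfrac34A\|g\|^2+\negl .
\end{align*}
We add these and use the identities
\begin{gather*}
AQ(\bar z)=AQ(e)+2\lambda\ip gp-\tfrac A{K^2}Q(p),\qquad K\ip sg=KQ(\bar z)+2\lambda\ip gp,\\
\|p\|^2=K^2\|v\|^2-(2K-1)\|v\|^2 .
\end{gather*}
Since $\frac34A-\frac12K^2\ge K^2/16$, the result is
\begin{equation}\label{eq:V}
V^+\le V-Z^2/16+A\ip e{De}-K\ip sd+\negl .
\end{equation}

\paragraph{Cancellation.} By \eqref{eq:d} and \eqref{eq:key},
\[
A\ip e{De}-K\ip sd=4A\ip p{Dp}+A\ip s{D(u-a)}+A\ip{Hs}a-K\ip s\iota-A\ip s{\xi_k-\xi_{k-1}} .
\]
The first term is at most $8K^4\rho\|v\|^2\le8\theta N^2$ in absolute value. The second and fourth are $\negl$ by \eqref{eq:size}. The third is $O(NB)$, because $\|Hs\|\le\|g\|+2Q(p)^{1/2}=O(N)$.

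The last term telescopes. Define
\[
W_k=V_k+A\ip{s_k}{\xi_{k-1}}+2^{-10}\|u_k\|^2 .
\]
We have $u^+=v^+-2(p^+-p)$ and $s^+-s=v^++2(p^+-p)-a^+$, where
\[
\|v^+\|+2\|p^+-p\|\le3\|v\|+K\|\hat g\|\le4Z+K\|d\| .
\]
Therefore $A\ip{s^+-s}{\xi_k}=\negl$ and $2^{-10}\|u^+\|^2\le Z^2/32+\negl$. By \eqref{eq:V} and Young's inequality, a small enough $\theta$ gives
\begin{equation}\label{eq:W}
W^+\le W-2^{-10}N^2+\negl\le W-2^{-11}N^2+CB^2 .
\end{equation}

\paragraph{Final bound.} Since $K^2\rho\le\theta$, we have $|A\ip s{\xi_{k-1}}|\le C\Theta(\theta\Theta+B)$. For small $\theta$ it follows that
\[
2^{-11}\Theta^2-CB^2\le W\le2\Theta^2+CB^2 .
\]
Moreover $A\ip e{H_{2k-2}e}\le2K^2Q(\bar z)+2Q(p)+2\|e\|^2$, so $\Theta^2\le CN^2/(K\mu)$. Thus \eqref{eq:W} gives $W^+\le(1-cK\mu)W+CB^2$. Iterating from round $l$ yields $\Theta_k^2\le Ce^{-cK\mu(k-l)}\Theta_l^2+CB^2/(K\mu)$, as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

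The hypotheses give $K^4\rho\le\theta$, so the conditions of Lemma~\ref{lem:stab} hold. By linearity we may take $w_0=0$ and $c_i=0$ for all $i$. The errors then add
\[
f_k=\epsilon_{2k}+\lambda(\epsilon_{2k+1}-\epsilon_{2k-1}),\qquad\epsilon_{-1}=0,
\]
to the error-free value of $\hat g_k$. That value is a linear function $\mathcal G_k[y]$ of $y_k,y_{k-1},y_{k-2}$. A single input $f_k$ creates $\Theta_{k+1}\le CK\|f_k\|$, so by Lemma~\ref{lem:stab} its response obeys
\begin{equation}\label{eq:imp}
\Theta_{k+j}\le CKe^{-cK\mu j}\|f_k\| .
\end{equation}
This proves the claim for even $i$.

For $i=2k+1$, consider the inputs $f_k=\lambda\epsilon$ and $f_{k+1}=-\lambda\epsilon$ with $\|\epsilon\|=1$, and let $y$ be their response. Let $y^\circ$ be the response of the \emph{frozen} system, in which all Hessians equal $H=H_{2k}$ and all $E_i$ vanish. The frozen system is Nesterov's method, and
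\begin{equation}\label{eq:frozen}
y^\circ_{k+1}=-\tfrac\lambda2\epsilon,\qquad v^\circ_{k+2}=-\big(\tfrac1KI+\tfrac{1+\gamma}2H\big)y^\circ_{k+1}.
\end{equation}
The difference $y-y^\circ$ is the response of the true system to the inputs $f'_l=\mathcal G_l[y^\circ]-Hz_l^\circ$, $l>k$. By \eqref{eq:d},
\begin{equation}\label{eq:res}
\|f'_{k+j}\|\le C(K+j)\rho\,\Theta^\circ_{k+j}.
\end{equation}
By linearity it suffices to treat $\epsilon$ in each of two spectral subspaces of $H$.

\paragraph{Eigenvalues below $K^{-2}$.} By \eqref{eq:frozen} and one more step, $y^\circ_{k+1},y^\circ_{k+2},y^\circ_{k+3}$ are $O(K)$, and $v^\circ_{k+2},v^\circ_{k+3}$ are $O(1)$. Hence $\Theta^\circ_{k+3}=O(K)$. Since $K^2\rho\le1$, this also holds if $\Theta^\circ_{k+3}$ is computed with the true Hessian. By \eqref{eq:imp} and \eqref{eq:res}, $f'_{k+1}$ and $f'_{k+2}$ are $O(K^3\rho)$, so they change the state by $O(K^4\rho)=O(1)$. Thus $y_{k+1}$, $y_{k+2}$ and $\Theta_{k+3}$ are $O(K)$. Lemma~\ref{lem:stab} with $l=k+3$ finishes this case.

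\paragraph{Eigenvalues at least $K^{-2}$.} Apply \eqref{eq:imp} to the frozen system on this subspace, with $K^{-2}$ in place of $\mu$. This gives $\Theta^\circ_{k+j}\le CK^2e^{-cj/K}$. By \eqref{eq:imp}, \eqref{eq:res} and $K\mu\le1/K$,
\[
\|y_{k+j}-y^\circ_{k+j}\|\le C\sum_{l<j}Ke^{-cK\mu(j-l)}(K+l)\rho K^2e^{-cl/K}\le CK^5\rho\,e^{-cK\mu j/2},
\]
and $K^5\rho\le K$.

It remains to bound $y^\circ$. Consider an eigencoordinate with eigenvalue $2h\in[K^{-2},1]$. An unforced step is $y^+=(1-h)(y+\gamma v)$ and $v^+=(1-h)\gamma v-hy$, so
\[
(1-h)(v^+)^2+h(y^+)^2=(1-h)\big[(1-h)\gamma^2v^2+hy^2\big].
\]
Hence $(1-h)v^2+hy^2$ does not increase from round $k+2$ on. By \eqref{eq:frozen}, it starts below $CK^2h$ times the squared coordinate of $\epsilon$. Thus $\|y^\circ_{k+j}\|\le CK$ for all $j$. Combining the two bounds on $y^\circ$,
\[
\|y^\circ_{k+j}\|\le CK\min\{1,Ke^{-cj/K}\}\le CK\big(Ke^{-cj/K}\big)^{1/K}\le CKe^{-cK\mu j},
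\]
where the last step uses $K^{1/K}\le2$ and $K^3\mu\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}

Fix a call. Let $\bar H$, $\bar c$ and $\bar\varepsilon$ be the means of $H_t$, $w_t^*$ and $\varepsilon_t$ over its first $m$ steps. Put $x=y-\bar c$ and $\hat H=P(\bar H)$. By Lemma~\ref{lem:poly}, $\hat\mu I\preceq\hat H\preceq I$. Between consecutive calls, $\bar c$ moves by at most $2m\Delta$, and $\hat H$ moves by at most $2m^3\rho\le\hat\rho$. We have
\[
\bar g=\bar Hx+b+\bar\varepsilon,\qquad b=\frac1m\sum_t(H_t-\bar H)(\bar c-w_t^*),\qquad\|b\|\le m^2\rho\Delta .
\]

The vectors $s_j^\circ=(I-T_j(I-\bar H))x$ satisfy $s^\circ_{j+1}=2(I-\bar H)s_j^\circ-s_{j-1}^\circ+2\bar Hx$. They also satisfy $\frac1{2m}\sum_{j=1}^ms_j^\circ=\hat Hx$ and $\|s_j^\circ\|\le32\|\hat Hx\|$. Let $d_j=s_j-s_j^\circ$, and let $t$ be the step used in iteration $j$. Then $d_0=0$, $d_1=f_0:=b+\bar\varepsilon$, and $d_{j+1}=2(I-H_t)d_j-d_{j-1}+f_j$, where
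\[
f_j=\underbrace{2(\bar H-H_t)s_j^\circ-2\tau H_tx}_{\text{linear in }x}+\underbrace{2b-2\tau H_t(\bar c-w_t^*)}_{\text{bias}}+\underbrace{2\bar\varepsilon-2\tau\varepsilon_t}_{\text{noise}} .
\]
Since $\|H_t-\bar H\|\le2m\rho$, formula \eqref{eq:voc} with $X=I-\bar H$ gives
\[
\max_j\|d_j\|\le m\sum_{l<m}\|f_l\|+4m^3\rho\max_j\|d_j\| .
\]
As $4m^3\rho\le1/2$, the output error $\frac1{2m}\sum_jd_j$ is a linear function of $(f_l)$ with norm at most $m\sum_{l<m}\|f_l\|$. We apply this to the three parts separately.

The first part of $f_j$ has norm at most $160m\rho\|\hat Hx\|$, because $\mu\|x\|\le16\|\hat Hx\|$. Since $\hat H$ is invertible, it contributes $E\hat Hx$ for a matrix $E$ with $\|E\|\le\hat\rho$. The bias part has norm at most $6m^2\rho\Delta$, and contributes at most $6m^4\rho\Delta$. The coefficients of any one $\varepsilon_t$ in $f_0,\dots,f_{m-1}$ have absolute sum at most $2$, so $\|N_t\|\le2m$. \qed

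\section{Proof of Theorem~\ref{thm:upper}}

If $J<4$, the algorithm is SGD with $\alpha=\theta_1/(4\mu n)<1$. Since $\|I-\alpha H_t\|\le1-\alpha\mu$, unrolling its recursion gives \eqref{eq:path}.

Now let $J\ge4$. Then $\Lambda\le n<\kappa$, so $n$ is at least each term of the maximum in \eqref{eq:lag}. Equivalently,
\[
J^2\mu\le\theta_1^2,\qquad J^7\rho^3\le\theta_1^7\mu,\qquad J^3\rho^2\le\theta_1^3\mu .
\]
The first two imply $J^3\rho\le\theta_1^3$. Also $m\le1+J(J^2\mu)^{1/3}\le J/2$. So $K\ge2$, $m\le\sqrt\kappa\le n$, and Lemma~\ref{lem:filter} applies. By \eqref{eq:param},
\[
K^5\hat\mu=\frac{J^5\mu}{16m^3}\le1,\qquad\frac{K^3\hat\rho^2}{\hat\mu}\le\frac{CJ^3m\rho^2}\mu\le C\frac{J^3\rho^2}\mu+C\Big(\frac{J^7\rho^3}\mu\Big)^{2/3}\le\theta^2
\]
when $\theta_1$ is small enough. Hence Lemmas~\ref{lem:stab} and~\ref{lem:noise} apply with $(\hat\mu,\hat\rho,\hat\Delta)$. A round lasts between $2m$ and $4m$ steps, and $K\hat\mu=\theta_1m/(16n)$. So the exponential factors in both lemmas decay at rate $c/n$ per step. We bound the three parts of $w_t-w_t^*$.

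\paragraph{Error-free part.} Round $0$ gives $\Theta_1\le CK^2(\|w_0-w_0^*\|+\hat\Delta)$, and $K^2\le\kappa$. Since $K^5\hat\mu\le1$, both $K^2$ and $K^{3/2}\hat\mu^{-1/2}$ are at most $1/(K\hat\mu)$. Further, $\hat\Delta/(K\hat\mu)=O(n\Delta)$, and $\|c_{2k}-w_t^*\|\le4m\Delta\le4n\Delta$ during round $k$. Lemma~\ref{lem:stab} therefore gives the first two terms of \eqref{eq:path}.

\paragraph{Bias.} Lemma~\ref{lem:noise} gives $\sum_i\|\Psi_{k,i}\|\le C/\hat\mu$. So the vectors $b_i$ contribute at most $Cm^2\rho\kappa\Delta\le C\kappa\Delta/J=O(n\Delta)$.

\paragraph{Noise.} If step $s$ belongs to call $i<2k$, then $M_{t,s}=\Psi_{k,i}N_s$. Otherwise $M_{t,s}=0$. Its norm is at most $CKm\,e^{-c(t-s)/n}$, and $Km=\theta_1/(\mu n)$. This proves \eqref{eq:path}.

If the objectives are fixed in advance, the $M_{t,s}$ are deterministic. Lemma~\ref{lem:conc} then bounds the noise term by $C\sigma\sqrt{\ln(e/\delta)}/(\mu\sqrt n)$. Taking $n=n_*$ proves the second claim. \qed

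\section{Proofs of Results in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:hard}}

\paragraph{Construction.} Put
\[
q=1-\frac1n,\qquad M=K^{-2}-\frac1{n(n-1)}\in\big[\tfrac12K^{-2},K^{-2}\big],\qquad k=\big\lceil(K^4/n)^{1/3}\big\rceil\le K .
\]
We will use $q^{2K}\ge q^n\ge1/4$, $\sum_{s\ge0}q^{2s}\le n$ and $\sum_{s\ge K}q^{2s}\ge n/8$. Let
\[
\psi(x)=(x^3-x)/6,\qquad\pi(x)=x-K^{-2}\psi(x),\qquad j_s=\max\{k-s,0\}.
\]
On $[0,k]$ we have $\frac12\le\pi'\le\frac76$. Also $\frac56k\le\pi(k)\le k$. For $s\ge1$ define
\[
u_s=q^s+\frac{M\psi(j_s)}{\pi(k)},\qquad b_s=M\Big(q^s-\frac{\pi(j_s)}{\pi(k)}\Big),
\]
and let $u_s=b_s=0$ for $s\le0$. The formula for $b_s$ is also valid at $s=0$. For $1\le s\le k$ we have $1-\pi(j_s)/\pi(k)\ge s/(2k)\ge s/n\ge1-q^s$. Hence $0\le b_s\le Mq^s\le Mu_s$ for all $s\ge1$, and $b_s=Mq^s=Mu_s$ for $s\ge k$. Define
\[
B=(2+K^{-2})I-S-S^{-1},\qquad H=B-\frac{bb^\top}{\ip bu}.
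\]

\paragraph{Part (a).} The second difference of $s\mapsto\psi(j_s)$ is $j_s$, and $q+q^{-1}-2=1/(n(n-1))$. So $(Bu)_s=b_s$ for $s\ge2$, and $Hu=Bu-b\in\gE_1$. Since $B$ is tridiagonal and $b\perp\gE_0$, also $H\gE_0\subseteq\gE_1$.

\paragraph{Part (b).} The second summand of $u_s$ lies in $[0,1/5]$ and vanishes for $s\ge k$. This gives the bounds on $\|u\|$. The same summand has at most $k-1$ nonzero increments on $s\ge1$, each of size at most $M(k-1)$. Their norm is at most $M(k-1)^{3/2}\le n^{-1/2}$. The increments of $q^s$ also have norm at most $n^{-1/2}$.

\paragraph{Part (c).} Clearly $H\preceq B\preceq5I$. Put $V_s=b_s/u_s$ for $s\ge1$ and $V_s=M$ for $s\le0$. Then $0\le V_s\le M$, and $V_s=M$ outside $[1,K]$. For any $w$, let $a=\ip bw/\ip bu$. Then
\[
h^2:=\ip w{Hw}\ge\|Sw-w\|^2+\sum_sV_s(w_s-au_s)^2 .
\]
So the restriction of $w-au$ to $\Z\setminus[1,K]$ has norm at most $2Kh$. In particular, $w$ has norm at most $2Kh$ on $s\le0$. Since $\|S^{2K}w-w\|\le2Kh$, it has norm at most $4Kh$ on $[1,2K]$. On $(K,2K]$ we have $u_s\ge1/4$, so $|a|\sqrt K/4\le6Kh$. Altogether,
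\[
\|w\|\le4Kh+2Kh+|a|\sqrt n\le30\sqrt{Kn}\,h .
\]

\paragraph{Part (d).} We have $\|b\|\le M\sqrt n$, $\ip bu\ge Mn/8$, and $\|Sb-b\|\le M(n^{-1/2}+\frac75k^{-1/2})\le3Mk^{-1/2}$. Since $B$ commutes with $S$,
\[
\|SHS^{-1}-H\|\le\frac{2\|b\|\|Sb-b\|}{\ip bu}\le\frac{48}{K^2\sqrt{kn}} .
\]
Now use $k\ge\max\{1,(K^4/n)^{1/3}\}$. \qed

\subsection{Proof of Lemma~\ref{lem:rand}}

Let $F_0=\{0\}$ and $F_{t+1}=F_t+H_tF_t+\R H_tc_t$. These spaces are finite-dimensional, and $F_t\subseteq\gE_t$. Compress all operators to $F_T+\operatorname{span}(c_0,\dots,c_T)\cong\R^N$, and keep the objective constant after step $T$. This preserves Assumption~\ref{ass:drift}. It also preserves $H_tF_t\subseteq F_{t+1}$ and $H_tc_t\in F_{t+1}$ for $t<T$.

Let $D=3N(T+1)$, and fix a unit vector $\omega\in\R^D$. On $\R^N\otimes\R^D$, take Hessians $U(H_t\otimes I)U^\top$ and minimizers $U(c_t\otimes\omega)$, where $U$ is a Haar orthogonal matrix. It suffices to bound the error averaged over $U$, so we may fix the algorithm's random seed. Treat $w_T$ as the query at step $T$.

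For subspaces $Y\subseteq\R^D$ and $F\subseteq\R^N$, write $\gK(Y,F)=\R^N\otimes Y+F\otimes\omega$. We reveal $U$ gradually, starting from $Y_0=\{0\}$ and maintaining the following invariant. Before query $t$, we have revealed $Y_t$ and the restriction of $U$ to $\gK_t=\gK(Y_t,F_t)$. The revealed data determine all earlier answers. Given these data, $U$ is a uniformly random isometry from $\gK_t^\perp$ onto $(U\gK_t)^\perp$.

Let $y$ be query $t$, and let $y^\perp$ be its component orthogonal to $U\gK_t$. Reveal $X=U^\top y^\perp$, viewed as an $N\times D$ matrix, and let $Y_{t+1}$ be the span of $Y_t$ and the rows of $X$. Then $U^\top y\in\gK(Y_{t+1},F_t)$. If $t<T$, reveal $U$ on $\gK_{t+1}$. This space contains $X$, $(H_t\otimes I)U^\top y$ and $H_tc_t\otimes\omega$, so the answer is determined. Each revealed subspace is determined by earlier data, so invariance of Haar measure preserves the invariant.

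If $X\ne0$, its direction is uniform in
\[
\gK_t^\perp=\big(F_t\otimes(Y_t+\R\omega)^\perp\big)\oplus\big(F_t^\perp\otimes Y_t^\perp\big).
\]
In an orthonormal basis of $\R^N$ adapted to $F_t$, it is therefore proportional to a matrix with independent standard Gaussian rows, each in $(Y_t+\R\omega)^\perp$ or in $Y_t^\perp$. Add these rows to the current space $Y$ one at a time, beginning with the first kind. Rows of the first kind leave $\operatorname{dist}(\omega,Y)$ unchanged. A row of the second kind has an isotropic projection onto $Y^\perp$, so it lowers $\operatorname{dist}(\omega,Y)^2$ by at most $1/(D-N(T+1))$ in expectation.

There are at most $N(T+1)$ rows in all. Hence $\E\operatorname{dist}(\omega,Y_{T+1})\ge\E\operatorname{dist}(\omega,Y_{T+1})^2\ge1/2$. Finally, $U^\top w_T\in\gK(Y_{T+1},F_T)$ gives
\[
\|w_T-w_T^*\|\ge\operatorname{dist}(c_T,F_T)\operatorname{dist}(\omega,Y_{T+1}),
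\]
and $F_T\subseteq\gE_T$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

It suffices to prove each term on its own instance.

\paragraph{The noise term.} This is the standard two-point argument. Let $d=1$, $H_t=\mu$, $\varepsilon_t\sim\mathcal N(0,\sigma^2/4)$, and $j=1+\lfloor\frac14(\sigma/(\mu\Delta))^{2/3}\rfloor\le T$. Consider the two paths $w_t^*=\pm\Delta\max\{t-T+j,0\}$. If $j=1$, the answers before step $T$ have the same law under both. Otherwise their Kullback--Leibler divergence is at most $8(j-1)^3\mu^2\Delta^2/\sigma^2\le1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. So one of the paths has $\E|w_T-w_T^*|\ge\frac34j\Delta$. Since $j\ge1$, this also settles the term $\Lambda\Delta$ when $\kappa<9$.

\paragraph{From an operator to an instance.} Suppose $H,u$ satisfy (a) and (b) of Lemma~\ref{lem:hard} for some $n\le T$. Let $H_t$ be a fixed positive multiple of $S^tHS^{-t}$. Put $c_0=0$ and
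\[
(c_t)_s=\frac{\Delta\sqrt n}4\min\{1,t/n\}\,u_{s-t}\quad(s>t),\qquad(c_t)_s=(c_{t-1})_s\quad(s\le t).
\]
By (b), $\|c_{t+1}-c_t\|\le\frac{\Delta\sqrt n}4(2n^{-1/2}+\|u\|/n)\le\Delta$ and $\operatorname{dist}(c_T,\gE_T)\ge n\Delta/12$. By (a), $H_t\gE_t\subseteq\gE_{t+1}$ and $H_tc_t\in\gE_{t+1}$. So Lemma~\ref{lem:rand} gives error at least $n\Delta/24$, provided that the $H_t$ obey Assumption~\ref{ass:drift}.

\paragraph{The term $\sqrt\kappa\Delta$.} For $\kappa\ge9$, take Nesterov's chain:
\[
n=\frac{1+\sqrt\kappa}2,\qquad H=\Big(2+\frac1{n(n-1)}\Big)I-S-S^{-1},\qquad u_s=(1-1/n)^s\quad(s\ge1).
\]
Then (a) and (b) hold, $H$ commutes with $S$, and its condition number is $\kappa$. This proves the theorem when $\Lambda\le C_2\sqrt\kappa$, for any absolute constant $C_2$.

\paragraph{The remaining regimes.} Let $\Lambda>C_2\sqrt\kappa$ and $K_0=\kappa/\Lambda\ge1$. Then $\Lambda\le\max\{\kappa^{5/7}r^{3/7},\kappa^{2/3}r^{2/3}\}$, which rearranges to
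\[
\rho\ge\min\big\{K_0^{-7/3}\kappa^{-1/3},\ K_0^{-3/2}\kappa^{-1/2}\big\}.
\]
Apply Lemma~\ref{lem:hard} with $K=\lceil C_1K_0\rceil$ and $n=\kappa/(4500K)$, and take $H_t=\frac15S^tHS^{-t}$. By (c), $\mu I\preceq H_t\preceq I$. By (d),
\[
\|H_{t+1}-H_t\|\le C\min\big\{K^{-7/3}\kappa^{-1/3},\ K^{-3/2}\kappa^{-1/2}\big\}\le\rho
\]
for a large enough absolute $C_1\ge1$. The requirement $n\ge2K$ holds once $C_2$ is large enough in terms of $C_1$. Since $c\Lambda\le n\le\Lambda\le T$, the error is at least $c\Lambda\Delta$. \qed

\section{Proof of Theorem~\ref{thm:snag}}

Write $\beta=1-\gamma$. Since SNAG commutes with translations, we may choose $w_0-w_0^*$ freely.

\begin{lemma}\label{lem:rot}
Let $\nu=32(\beta^2/\alpha+\mu)$. If $\beta+\alpha\mu\le1/32$, $\nu\le1$ and $2\nu\sqrt{\alpha\mu}\le\rho$, then \eqref{eq:snag} is unbounded on an instance with $d=2$ and $w_t^*=0$.
\end{lemma}

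\begin{proof}
Put $a_1=\alpha\mu$ and $a_2=\alpha\nu=32(\beta^2+a_1)\le1$. Let $R$ be the rotation by an angle $\omega$ with $1-\cos\omega=2a_1$, so that $\sin^2\omega\le4a_1$. Take $H_t=R^t\operatorname{diag}(\mu,\nu)R^{-t}$. Then $\|H_{t+1}-H_t\|=(\nu-\mu)|\sin\omega|\le\rho$.

Let $b_i=1-a_i$ and $B=\operatorname{diag}(b_1,b_2)$. The vectors $x_t=R^{-t}w_t$ satisfy $x_{t+1}=A_1x_t+A_2x_{t-1}$, where $A_1=(1+\gamma)R^{-1}B$ and $A_2=-\gamma R^{-1}BR^{-1}$. The monic polynomial $\chi(\zeta)=\det(\zeta^2I-\zeta A_1-A_2)$ has
\[
\chi(1)=\det\big(R-(1+\gamma)B+\gamma BR^{-1}\big)=d_1d_2+(1-\gamma b_1)(1-\gamma b_2)\sin^2\omega,
\]
where $d_i=a_i-2a_1(1+\gamma b_i)$. Here $d_1\le-a_1$ and $d_2\ge a_2/2$. Also $(1-\gamma b_1)(1-\gamma b_2)\le(\beta+a_1)(\beta+a_2)\le a_2/16$. Thus $\chi(1)\le-a_1a_2/4<0$, and $\chi$ has a real root $\zeta>1$.

Choose $\ell\ne0$ with $\ell^\top(\zeta^2I-\zeta A_1-A_2)=0$. Then $h_t=\ell^\top(\zeta x_t+A_2x_{t-1})$ satisfies $h_{t+1}=\zeta h_t$. Since $w_{-1}=w_0$, we have $h_0=\ell^\top(\zeta I-\gamma R^{-1}B)w_0$. The matrix in this expression is invertible, so $h_0\ne0$ for some $w_0$.
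\end{proof}

\paragraph{Part (ii).} Here $\beta\le2\sqrt{\alpha\mu}$ and $\sqrt{\alpha\mu}\le1/70$. So $\beta+\alpha\mu\le1/32$ and $\nu\le160\mu\le1$, and Lemma~\ref{lem:rot} applies.

\paragraph{Part (i).} Let $\Gamma=\min\{\kappa,\kappa^{3/4}r^{1/2}\}$. For a constant scalar Hessian $h$, the characteristic polynomial of \eqref{eq:snag} is $\zeta^2-b(1+\gamma)\zeta+b\gamma$, with $b=1-\alpha h$. There are three cases.

If $\alpha>2$, take $h=1$ and $w_t^*=0$. The polynomial is negative at $-1$, so it has a root $\zeta_1<-1$. Its other root $\zeta_2$ is not $1$. Hence $w_t-\zeta_2w_{t-1}=\zeta_1^t(1-\zeta_2)w_0$ is unbounded when $w_0\ne0$.

If $\alpha\le2$ and $\beta/(\alpha\mu)\ge\Gamma/128$, take $h=\mu$ and $w_t^*=t\Delta$. Since $0<b<1$, both roots lie in the open unit disk. So $w_t^*-w_t$ converges to its stationary value $(\gamma+\beta/(\alpha\mu))\Delta\ge\Gamma\Delta/128$.

If $\alpha\le2$ and $\beta/(\alpha\mu)<\Gamma/128$, then $\beta\le1/64$ and $\alpha\mu\le1/100$. Moreover $\nu\le\mu^2\Gamma^2/256+32\mu\le1$, and
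\[
2\nu\sqrt{\alpha\mu}\le3\nu\sqrt\mu\le3\rho/256+96\mu^{3/2}\le\rho,
\]
because $\rho\ge200\mu^{3/2}$. By Lemma~\ref{lem:rot}, the error is unbounded. \qed

\end{document}
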